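\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\cen}{mid}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\title{Greedy Geodesic Causal Forests: Localization and Optimal Rates for Sparse Smooth Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Causal forests choose their splits from the data so that neighborhoods shrink only in the covariates that govern the treatment effect. For geodesic causal forests, whose outcomes lie in a metric space, this localization has been assumed and its proof left open. We prove it under two qualitative conditions, which hold for an open dense set of smooth Euclidean, covariance-matrix, or compositional effects. Our main result goes beyond the rate that localization alone provides. When the candidate thresholds are drawn at random and the best one is selected greedily, the first-order biases of the trees cancel. For an effect of smoothness $1<\beta\le2$ that depends on $p_0$ of $p$ covariates, the forest then attains the pointwise minimax rate $n^{-\beta/(2\beta+p_0)}$, up to logarithmic factors and the nuisance remainder. This appears to be new even in ordinary regression, where single trees are limited to $n^{-1/(2+p_0)}$. The choice of candidates matters: a forest that searches over all thresholds, or over quantiles that include the median, can remain at the rate of a tree however many trees it contains. In branching spaces, sticky Fr\'echet means can make greedy splitting fail for an open set of effects.
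\end{abstract}
\noindent\textbf{Keywords:} conditional average treatment effect; extremely randomized trees; Fr\'echet mean; minimax rate; random forest; sparsity.

\section{Introduction}
A treatment effect often varies with only a few of the many pretreatment characteristics needed for causal adjustment. Random forests (Breiman, 2001) and their causal versions (Wager and Athey, 2018; Athey et al., 2019) try to exploit this in two ways. Greedy splitting should make neighborhoods narrow in the relevant covariates and leave them wide in the others. Averaging should then smooth the piecewise constant fits of the trees. If both mechanisms worked, an effect with $\beta\le2$ derivatives in $p_0$ covariates would be estimated at the rate $n^{-\beta/(2\beta+p_0)}$, which is optimal even when those covariates are known (Stone, 1980).

The same hope applies to outcomes in metric spaces, such as compositions, covariance matrices, and phylogenetic trees. Zhou (2026) introduced the geodesic causal forest (GCF), which aligns conditional effects at a common reference and uses a bias-corrected squared-distance loss for splitting and estimation. That paper obtains the rate above for $\beta\le1$ under the hypothesis that the neighborhoods shrink only in the relevant covariates. Its Section~8 leaves open whether the splits produce such neighborhoods.

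For real outcomes, the two mechanisms have been studied separately. Averaging improves rates when the partitions are generated without the outcomes (Arlot and Genuer, 2014; Mourtada et al., 2020). Such partitions benefit from sparsity only if information on the relevant directions is supplied (Biau, 2012; O'Reilly, 2024). For greedy splits, consistency holds in additive models (Scornet et al., 2015), and polynomial rates follow from a sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023). Vu and Watson (2026) obtain minimax rates under a spectral condition on the gains. Closest to our localization result, Xu et al.\ (2026) obtain optimal pointwise rates for single trees in sparse H\"older models, under conditions on the population gains that include dominance of relevant over irrelevant splits. Bounds proved tree by tree cannot exploit a second derivative, since an honest tree has error at least of order $n^{-1/(2+p_0)}$ even for a linear function (Tan et al., 2022). We know of no earlier proof that a forest of greedy, piecewise constant trees attains the sparse minimax rate for any $\beta>1$.

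We show that both mechanisms work together. Two difficulties arise. First, the split criterion involves Fr\'echet means in a space that need not be smooth. Reflecting a small node through its center lets us compute the criterion to leading order from the triangle inequality alone. Second, the known proofs of bias cancellation rely on an explicit, nearly translation-invariant law for the partition, whereas a greedy partition depends on the effect and on the noise. We compare the tree, one split at a time, with an ideal tree that forgets the position of its early cuts. An error in a split then matters little if it occurs early, and is unlikely if it occurs late. Our contributions are as follows.

\begin{itemize}
\item We prove that greedy splits of the corrected loss localize (Theorem~\ref{thm:loc}). Each path contains a bounded number of irrelevant splits, even if $p$ grows, and the relevant sides of the leaf have comparable lengths. No rate of impurity decrease is assumed.
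\item We prove that, with random candidate thresholds, the greedy leaves are centered on average at the query point (Theorem~\ref{thm:center}). The forest therefore attains $n^{-\beta/(2\beta+p_0)}$ for $1<\beta\le2$ up to logarithms (Theorem~\ref{thm:rate}), and it can be tuned without knowing $\beta$ or $p_0$ (Corollary~\ref{cor:adapt}).
\item We delimit these results. The conditions are generic for smooth effects (Proposition~\ref{prop:generic}), exhaustive threshold search loses the gain from averaging (Proposition~\ref{prop:median}), and genericity fails in branching spaces (Proposition~\ref{prop:sticky}).
\end{itemize}
All proofs are in the Supplement.

\section{Aligned effects and corrected losses}
Let $O=(X,A,Y)$ consist of covariates $X\in[0,1]^p$, a binary treatment, and an outcome in a metric space, and let the observations be independent copies of $O$. Write $m_a(x)$ for the conditional Fr\'echet mean of the potential outcome under treatment $a$. The target of the GCF is the aligned effect $\theta(x)$, the endpoint obtained by moving the geodesic from $m_0(x)$ to $m_1(x)$ to a fixed reference. It takes values in an effect set $(K_\theta,d)$. Put $\ell_z(v)=d^2(z,v)/2$.

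The forest sees the effect only through a corrected loss $\psi_z(O)$, $z\in K_\theta$, fitted on a separate nuisance sample. We condition on that sample throughout and use only the following properties.

\begin{assumption}\label{ass:loss}
For constants $C_0,\kappa>0$ and a number $0\le\rho\le1$:
\begin{enumerate}
\item $K_\theta$ is a compact geodesic space covered by $(C_0/\eta)^{C_0}$ balls of radius $\eta$ for every $\eta\le1$. For each $v\in K_\theta$, the function $z\mapsto\ell_z(v)$ is $\kappa$-strongly convex along geodesics.
\item For all $z,z'\in K_\theta$, we have $|\psi_z(O)-\psi_{z'}(O)|\le C_0d(z,z')$ and
\[\big|\E\{\psi_z(O)-\psi_{z'}(O)\mid X\}-\ell_z\{\theta(X)\}+\ell_{z'}\{\theta(X)\}\big|\le\rho\,d(z,z').\]
\end{enumerate}
\end{assumption}

\begin{example}[Real outcomes]\label{ex:real}
For bounded real $Y$ and a large interval $K_\theta$, the loss $\psi_z=z^2/2-zY$ satisfies the assumption with $\theta(x)=\E(Y\mid X=x)$ and $\rho=0$. The split criterion below is then the usual variance reduction. Replacing $Y$ by a bounded doubly robust pseudo-outcome gives the conditional average treatment effect, with $\rho$ of the order of the product of the nuisance errors.
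\end{example}

\begin{example}[Random objects]
Part~1 holds for closed balls of symmetric positive-definite (SPD) matrices with the affine-invariant metric, for closed balls in open books and tree spaces, and for the spherical balls of radius less than $\pi/4$ used with compositions. Under Assumption~5.1 of Zhou (2026) with bounded outcome contributions, Proposition~5.2 of that paper and its proof give part~2. There $\rho$ is a multiple of the uniform bound on a remainder that is quadratic in the nuisance errors, plus the contamination size.
\end{example}

\begin{assumption}\label{ass:design}
There are fixed sets $\I\subset\J\subset\{1,\ldots,p\}$, with $|\I|=p_0\ge1$, such that $\theta$ is a continuous function of $X_\I$. The vector $X_\J$ has a positive, continuously differentiable density $f$ on $[0,1]^\J$. Each remaining covariate is independent of $X_\J$ and has a density bounded by $C_0$.
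\end{assumption}

We call the covariates in $\I$ relevant. Neither set is known to the forest. For fixed $p$, one may take $\J$ to contain all covariates, so that no independence is required. The number of covariates outside $\J$ may grow with the sample size, and the untreated mean and the propensity score may depend on all of them.

\section{Greedy forests}\label{sec:forest}
A node is a box $B=\prod_j[b_j^-,b_j^+]$ with side lengths $L_j$ and probability $P(B)=P(X\in B)$. The split $(j,u)$ cuts side $j$ at $\sigma=b_j^-+uL_j$ and creates children $B^-$ and $B^+$, with the cut assigned to $B^-$. With $V(B)=\min_z\E[\ell_z\{\theta(X)\}\mid X\in B]$, its population gain is
\[\Delta(B,j,u)=V(B)-\frac{P(B^-)}{P(B)}V(B^-)-\frac{P(B^+)}{P(B)}V(B^+).\]
Each of $T$ trees is grown on a random subsample of size $N$ from a structure sample. With sums taken over that subsample, the estimated gain is
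\[\widehat G(B,j,u)=\widehat W(B)-\widehat W(B^-)-\widehat W(B^+),\qquad \widehat W(B)=\min_{z\in K_\theta}\frac1N\sum_i\1(X_i\in B)\psi_z(O_i).\]

Fix an integer $M\ge1$, and put $\lambda=1/(M+2)$ and $I_\nu=[\nu\lambda,(\nu+1)\lambda]$ for $\nu=1,\ldots,M$. At each node, every covariate receives a finite set of candidate fractions $u\in[\lambda,1-\lambda]$ that meets each $I_\nu$. These sets may depend on the structure sample. We call the candidates \emph{jittered} if they consist of one uniform draw from each $I_\nu$, independently of the data and across intervals, covariates, nodes, and trees. For $M=1$, this is the rule of extremely randomized trees (Geurts et al., 2006) with cuts confined to the middle third of each side.

A node with more than $k$ subsample observations is split at a candidate maximizing $\widehat G$, and the other nodes are leaves. Let $B_t(x)$ be the leaf of tree $t$ containing $x$, and let $N_t(x)$ be its count in an independent estimation sample of size $n$, where $n/C_0\le N\le n$. The estimator is
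\[\widehat\theta(x)\in\argmin_{z\in K_\theta}\sum_{i=1}^n\alpha_i(x)\psi_z(O_i),\qquad \alpha_i(x)=\frac1T\sum_{t=1}^T\frac{\1\{X_i\in B_t(x)\}}{N_t(x)}.\]
An empty leaf is replaced by its nearest nonempty ancestor.

This is Algorithm~1 of Zhou (2026) with a particular choice of admissible splits and stopping rule, and without its occasional splits chosen uniformly at random. Those splits spend a fixed share of each path on irrelevant covariates; Bettinger et al.\ (2026) study the loss of optimality in such random-split trees. Here every split is chosen by the corrected loss.

\section{Statistical theory}
Fix $x$ with $x_\I\in(0,1)^\I$, write $\|\cdot\|$ for the maximum norm on $\R^\I$, and put
\[\Lambda=\log(npT),\qquad h=(k/N)^{1/p_0},\qquad e_n=(\Lambda/k)^{1/2}+\rho,\qquad r(B)=\max_{j\in\I}L_j.\]
Thus $h$ is the side of a cube in the relevant covariates that holds about $k$ observations. Positive constants $c,C$ may change from line to line and may depend on $\theta$, $f$, $x_\J$, $M$, and the constants in the assumptions. They do not depend on $n,p,k,T$, or $\rho$.

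\subsection{Regularity of the effect}\label{sec:reg}
The first condition says that the effect moves at a nonzero speed in each relevant covariate at $x$. A seminorm is Euclidean if its square is a quadratic form.

\begin{assumption}\label{ass:local}
There are a Euclidean seminorm $|\cdot|_x$ on $\R^\I$ and a bounded nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that
\begin{equation}\label{eq:md}
\big|d\{\theta(y),\theta(y')\}-|y-y'|_x\big|\le r\omega(r)\qquad\text{whenever }\|y-x_\I\|,\|y'-x_\I\|\le r.
\end{equation}
For each $j\in\I$, the seminorm $a_j$ of the $j$th coordinate vector is positive.
\end{assumption}

For a real effect, $a_j=|\partial_j\theta(x)|$. Every Lipschitz map into a metric space satisfies~\eqref{eq:md} with some seminorm at almost every $x$ (Kirchheim, 1994, Theorem~2). The seminorm is Euclidean on Riemannian manifolds, and also on Hadamard spaces, where the quadrilateral inequality forces the parallelogram law.

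The second condition excludes boxes in which every split is blind to the effect. Write the points of a box in $[0,1]^\J$ as $y_j=b_j^-+L_j\zeta_j$ with $\zeta\in[0,1]^\J$. Given $X\in B$, the vector $\zeta$ has density proportional to $f(y)$, and the split $(j,u)$ separates $\{\zeta_j\le u\}$ from its complement. This description defines $\Delta(B,j,u)$ also when some sides have length zero. The resulting function is continuous in $B$ and $u\in[0,1]$, and it vanishes when $L_j=0$.

\begin{assumption}\label{ass:blind}
Every possibly degenerate box in $[0,1]^\J$ that contains $x_\J$ and has $r(B)>0$ admits a split with positive gain.
\end{assumption}

Elie-Dit-Cosaque and Maume-Deschamps (2022) use a condition of this kind to prove consistency. It prescribes no size for the gain and allows irrelevant splits to have larger gains than relevant ones. The last condition expresses smoothness beyond Lipschitz continuity through distances alone.

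\begin{assumption}\label{ass:smooth}
For some $1<\beta\le2$, condition~\eqref{eq:md} holds with $\omega(r)=C_0r^{\beta-1}$. For each $z\in K_\theta$, with $d_z=d\{z,\theta(x)\}$, there is $\gamma_z\in\R^\I$ with $\|\gamma_z\|\le C_0d_z$ such that, for all $y\in[0,1]^\I$,
\begin{equation}\label{eq:minorant}
\ell_z\{\theta(y)\}-\ell_{\theta(x)}\{\theta(y)\}\ge\tfrac12d_z^2+\gamma_z^\top(y-x_\I)-C_0d_z\|y-x_\I\|^\beta.
\end{equation}
\end{assumption}

Let $C^\beta$ denote the maps with a $(\beta-1)$-H\"older derivative.

\begin{proposition}\label{prop:generic}
Let $K_\theta$ be a closed ball in a Euclidean space, in the SPD matrices, or, with radius less than $\pi/4$, in a sphere. Fix $f$, $x$, and $1<\beta\le2$. Among $C^\beta$ maps from $[0,1]^\I$ into the interior of $K_\theta$, those satisfying Assumptions~\ref{ass:local}--\ref{ass:smooth} for some $C_0$ form an open dense set.
\end{proposition}

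Section~\ref{app:verify} verifies further cases. With independent covariates and Assumption~\ref{ass:local}, Assumption~\ref{ass:blind} holds for every real effect that is additive or monotone in each covariate. Assumption~\ref{ass:smooth} holds for $C^\beta$ maps into a flat convex subset of any Hadamard space, including a singular stratum of a tree space.

\subsection{Localization of greedy splits}
\begin{theorem}\label{thm:loc}
Suppose that Assumptions~\ref{ass:loss}, \ref{ass:design}, \ref{ass:local}, and~\ref{ass:blind} hold. There is $M_0$ such that, for each $M\ge M_0$, there is $c_*>0$ with the following property. If
\begin{equation}\label{eq:range}h\le c_*\qquad\text{and}\qquad e_n\le c_*h,\end{equation}
then, on an event $\mathcal E$ of probability at least $1-n^{-2}$ determined by the subsamples, the path to $x$ in every tree contains at most $C$ splits outside $\I$ and none outside $\J$. Its leaf satisfies
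\[ch\le L_j\le Ch\quad(j\in\I),\qquad L_j\ge c\quad(j\notin\I).\]
\end{theorem}

The second inequality in~\eqref{eq:range} requires the sampling and nuisance errors within a leaf to be small relative to the variation of the effect across it. The number $M_0$ depends on the effect and the design but not on $n$. For real monotone effects with independent covariates, $M_0=1$.

\subsection{Centering and convergence rates}
A single leaf is typically displaced from $x$ by a distance of order $h$. The next result shows that the mean displacement is much smaller. Write $\cen(B)\in\R^\I$ for the center of the relevant sides of $B$.

\begin{theorem}\label{thm:center}
In addition to the conditions of Theorem~\ref{thm:loc}, suppose that Assumption~\ref{ass:smooth} holds and that the candidates are jittered. On $\mathcal E$, every tree satisfies
\[\big\|\E[\cen\{B_t(x)\}\mid\text{subsamples}]-x_\I\big\|\le C\Lambda^3(\Lambda h^\beta+e_n).\]
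\end{theorem}

The data are held fixed in this statement. The cancellation is produced by the candidates, although the choice among them depends on the outcomes.

\begin{theorem}\label{thm:rate}
Under the conditions of Theorem~\ref{thm:loc}, the following hold with probability at least $1-Cn^{-2}$.
\begin{enumerate}
\item For every choice of candidates as in Section~\ref{sec:forest}, $d\{\widehat\theta(x),\theta(x)\}\le Ch$.
\item Under the conditions of Theorem~\ref{thm:center},
\begin{equation}\label{eq:main}d\{\widehat\theta(x),\theta(x)\}\le C\Lambda^4\big(h^\beta+k^{-1/2}+\rho+hT^{-1/2}\big).\end{equation}
\end{enumerate}
\end{theorem}

With the smallest $h$ allowed by~\eqref{eq:range}, part~1 gives an error of order $(\Lambda/n)^{1/(2+p_0)}+\rho$. Up to the logarithm, this is the rate that Zhou (2026, Section~5.3) derives for Lipschitz effects by assuming localization.

For part~2, suppose that $\Lambda=n^{o(1)}$ and $\rho\le n^{-\beta/(2\beta+p_0)}$. Choose $k\asymp n^{2\beta/(2\beta+p_0)}$ and $T\ge h^{2-2\beta}$. Then~\eqref{eq:range} holds for large $n$, and
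\begin{equation}\label{eq:minimax}d\{\widehat\theta(x),\theta(x)\}\le C\Lambda^4n^{-\beta/(2\beta+p_0)}.\end{equation}
Up to $\Lambda^4$, this is the minimax rate for regression on $p_0$ known covariates (Stone, 1980). Our conditions do not make that problem easier. They hold on open sets of effects, and the usual two-point lower bound applies in every $C^\beta$ ball.

The best $k$ depends on $\beta$ and $p_0$, but the interval-intersection rule of Goldenshluger and Nemirovski (1997) removes this dependence. Grow a forest for each power of two $k\le N$. Let $\mathcal C_k$ be the ball about its estimate with radius $\Lambda^5s_k$, where $s_k=k^{-1/2}+\{\sum_i\alpha_i(x)^2\}^{1/2}$. Let $\widetilde\theta(x)$ be a point of the last nonempty intersection $\mathcal C_1\cap\mathcal C_2\cap\mathcal C_4\cap\cdots\cap\mathcal C_k$.

\begin{corollary}\label{cor:adapt}
Suppose that Assumptions~\ref{ass:loss}, \ref{ass:design}, and~\ref{ass:local}--\ref{ass:smooth} hold and that the candidates are jittered with $M\ge M_0$. If $T\ge n$, $\Lambda=n^{o(1)}$, and $\rho\le n^{-\beta/(2\beta+p_0)}$, then $d\{\widetilde\theta(x),\theta(x)\}\le C\Lambda^5n^{-\beta/(2\beta+p_0)}$ with probability tending to one.
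\end{corollary}

\subsection{Limits of greedy splitting}
Searching harder for the best threshold can make the forest worse, because the trees then agree on nearly the same cuts.

\begin{proposition}\label{prop:median}
In Example~\ref{ex:real}, let $X$ be uniform, let $\theta(x)=x_1+\cdots+x_{p_0}$ with $p_0\ge2$, and let $Y-\theta(X)$ be an independent random sign. Allow arbitrary candidates, provided that they always include the midpoint or a sample median of each side. If $\Lambda=n^{o(1)}$, then, for large $n$ and every $k$,
\[\int_{\{x:\,x_\I\in[0.01,0.99]^{p_0}\}}\E\{\widehat\theta(x)-\theta(x)\}^2\,dx\ge c\Lambda^{-p_0-1}n^{-2/(2+p_0)}.\]
\end{proposition}

This covers exhaustive search and the five empirical quantiles used as candidates in the simulations of Zhou (2026). For the same effect, jittered candidates give a squared error of order $n^{-4/(4+p_0)}$ up to logarithms.

Assumption~\ref{ass:blind} cannot be omitted. For real outcomes, its failure requires an exact cancellation, as for the parity functions studied by Tan et al.\ (2024). In a branching space, the failure survives perturbation. Let $K_\theta$ consist of three unit segments joined at a vertex $o$. Let $\Gamma$ be the curve of period one that runs out and back along each segment in turn at constant speed, and put $\theta_0(x)=\Gamma(x_1+x_2)$. This effect satisfies Assumptions~\ref{ass:local} and~\ref{ass:smooth} at almost every $x$.

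\begin{proposition}\label{prop:sticky}
Let $X$ be uniform, let $\theta$ be any continuous function of $(x_1,x_2)$ within uniform distance $1/24$ of $\theta_0$, and let $\psi_z=\ell_z\{\theta(X)\}$. Use jittered candidates and break ties uniformly at random. If $p/\log n\to\infty$ and $k/\Lambda\to\infty$, then $P\{\widehat\theta(x)=o\}\to1$ for every $x$ and every fixed $M$.
\end{proposition}

\section{Discussion}
The two random ingredients of the forest have distinct roles. The outcomes select the covariates and balance the sides of the leaves, and the candidate thresholds center the leaves. Neither role requires a linear outcome space, and the nuisance error enters only through the second-order remainder of the corrected loss. For implementations of the GCF, the results suggest replacing fixed quantiles by jittered thresholds.

Several questions remain. Our results are pointwise, and the constants deteriorate when some speed $a_j$ approaches zero. We do not treat effects that are only H\"older continuous with exponent below one. We have not optimized the logarithmic factors, and the analysis uses a separate estimation sample and examines every covariate at every node.

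\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. \emph{Ann. Statist.} 47, 1148--1178.

Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Biau, G. (2012). Analysis of a random forests model. \emph{J. Mach. Learn. Res.} 13, 1063--1095.

Breiman, L. (2001). Random forests. \emph{Mach. Learn.} 45, 5--32.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.} 50, 3415--3438.

Elie-Dit-Cosaque, K. and Maume-Deschamps, V. (2022). Random forest estimation of conditional distribution functions and conditional quantiles. \emph{Electron. J. Stat.} 16, 6553--6583.

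Geurts, P., Ernst, D. and Wehenkel, L. (2006). Extremely randomized trees. \emph{Mach. Learn.} 63, 3--42.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.

Hotz, T. et al. (2013). Sticky central limit theorems on open books. \emph{Ann. Appl. Probab.} 23, 2238--2258.

Kirchheim, B. (1994). Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proc. Amer. Math. Soc.} 121, 113--123.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. \emph{Advances in Neural Information Processing Systems} 36.

Mourtada, J., Ga\"iffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} 48, 2253--2276.

O'Reilly, E. (2024). Statistical advantages of oblique randomized decision trees and forests. arXiv:2407.02458.

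Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. \emph{Ann. Statist.} 43, 1716--1741.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. \emph{Proceedings of AISTATS}.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Vu, B. D. and Watson, D. S. (2026). Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 1228--1242.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

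Zhou, Y. (2026). Geodesic causal forests: learning heterogeneous treatment effects for random objects. arXiv:2611.33350.
\par\endgroup

\clearpage
\begin{center}\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Split gains}
A $\J$-box is a box of positive probability that restricts only covariates in $\J$. Write $N(D)$ for the number of subsample observations in $D$. The first lemma defines the event $\mathcal E$. It adapts the gain-dependent bound of Zhou (2026, Section~5.2) to population gains and a continuum of boxes.

\begin{lemma}\label{lem:gain}
With probability at least $1-n^{-2}$, the following hold for every tree, every $\J$-box $B$, every split $(j,u)$ of $B$, and $D\in\{B,B^-,B^+\}$. With $e(B)=[\Lambda/\{NP(B)\}]^{1/2}+\rho$,
\begin{align}
|N(D)-NP(D)|&\le C\big[\{NP(D)\Lambda\}^{1/2}+\Lambda\big],\label{eq:count}\\
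|\widehat G(B,j,u)/P(B)-\Delta(B,j,u)|&\le C\{e(B)\Delta(B,j,u)^{1/2}+e(B)^2\}.\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Put $R_D(z)=\E[\1(X\in D)\ell_z\{\theta(X)\}]$, $\widehat R_D(z)=N^{-1}\sum_i\1(X_i\in D)\psi_z(O_i)$, and $E_D=\widehat R_D-R_D$. First let $D$ have endpoints in $N^{-1}\mathbb Z$ and restrict at most one covariate outside $\J$, and let $z,z'$ belong to an $N^{-1}$-net of $K_\theta$. There are at most $p(2N)^C$ such triples. The variable $\1(X\in D)(\psi_z-\psi_{z'})$ is bounded by $C_0d(z,z')$ and has variance at most $C_0^2P(D)d^2(z,z')$. Bernstein's inequality and a union bound over triples and trees give~\eqref{eq:count} and
\[|E_D(z)-E_D(z')|\le d(z,z')\big[C\{P(D)\Lambda/N\}^{1/2}+\rho P(D)\big]+C\Lambda/N.\]
By~\eqref{eq:count}, each grid slab of width $1/N$ holds at most $C\Lambda$ observations. A general $D$ differs from its largest inscribed grid box within boundedly many slabs, and the losses are Lipschitz in $z$. Both bounds therefore extend to all $D$ in the lemma and all $z,z'$. With $\eta=P(B)e(B)^2$, we obtain
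\begin{equation}\label{eq:incr}|E_D(z)-E_D(z')|\le C\big[d(z,z')\{P(D)\eta\}^{1/2}+\eta\big].\end{equation}

Let $z_D$ minimize $R_D$. Strong convexity gives $R_D(z)-R_D(z_D)\ge\kappa P(D)d^2(z,z_D)/2$. Together with~\eqref{eq:incr}, this yields $0\le\widehat R_D(z_D)-\widehat W(D)\le C\eta$. It also yields
\[P(B)\Delta=\sum_{D=B^\pm}\{R_D(z_B)-R_D(z_D)\}\ge\frac\kappa2\sum_{D=B^\pm}P(D)d^2(z_B,z_D).\]
Hence $\widehat G-P(B)\Delta=\sum_{D=B^\pm}\{E_D(z_B)-E_D(z_D)\}+O(\eta)$, which is $O[\{P(B)\Delta\eta\}^{1/2}+\eta]$ by~\eqref{eq:incr}. Division by $P(B)$ gives~\eqref{eq:gain}.
\end{proof}

Enlarging $\omega$ if necessary, assume $\omega(r)\ge r$ on $[0,1]$. Put $a_j=0$ for $j\notin\I$, and define the \emph{nominal gain} of the cut $\sigma=b_j^-+uL_j$ by
\[g(\sigma)=\tfrac18a_j^2L_j^2u(1-u)=\tfrac18a_j^2(\sigma-b_j^-)(b_j^+-\sigma).\]
This is the exact gain for a real linear effect and uniform covariates, a case discussed by Biau (2012).

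\begin{lemma}\label{lem:local}
Under Assumptions~\ref{ass:design} and~\ref{ass:local}, every split of a $\J$-box $B\ni x$ with $r=r(B)$ satisfies $|\Delta(B,j,u)-g(\sigma)|\le Cr^2\omega(r)$. For $j\notin\J$, the gain is zero.
\end{lemma}

\begin{proof}
The last claim follows from independence, so let $j\in\J$ and $D\in\{B,B^-,B^+\}$. The density of $X_\I$ given $X\in D$ is $1+O(r)$ times the uniform density. Replacing it by the uniform density changes $V(D)$ by a factor $1+O(r)$. Let $U$ be uniform on the relevant sides of $D$, and let $U'=2\cen(D)-U$, which has the same law. For every $z$, the triangle inequality and~\eqref{eq:md} give
\[\E d^2\{z,\theta(U)\}\ge\tfrac14\E d^2\{\theta(U),\theta(U')\}=\E|U-\cen(D)|_x^2+O\{r^2\omega(r)\}.\]
The choice $z=\theta\{\cen(D)\}$ attains the right-hand side up to an error of the same order. The coordinates of $U$ are independent, so
\[V(D)=\tfrac1{24}\textstyle\sum_{i\in\I}a_i^2L_i(D)^2+O\{r^2\omega(r)\}.\]
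For $j\notin\I$, the three leading terms coincide. For $j\in\I$, use $P(B^-)/P(B)=u+O(r)$ and $1-u^3-(1-u)^3=3u(1-u)$.
\end{proof}

\section{Localization}
\begin{proof}[Proof of Theorem~\ref{thm:loc}]
\emph{Constants.} Let $a=\min_{j\in\I}a_j$. Choose $r_0<1$ such that the error in Lemma~\ref{lem:local} is at most $a^2r^2/200$ for $r\le r_0$, and such that $f$ changes by at most a factor two when the relevant coordinates move by $r_0$.

The possibly degenerate boxes containing $x_\J$ with $r(B)\ge r_0$ form a compact set. By Assumption~\ref{ass:blind}, continuity, and a finite covering, there are $g_0,\lambda_0>0$ such that each of them has $\Delta(B,j,u)\ge g_0$ for some $j$ and all $u$ in an interval of length $\lambda_0$. For $M\ge M_0=\lceil4/\lambda_0\rceil$, this interval contains some $I_\nu$ and hence a candidate. Since $\Delta$ is uniformly continuous and vanishes when $L_j=0$, there is $0<l_0\le1$ such that $\Delta(B,j,u)\ge g_0/2$ implies $L_j\ge l_0$.

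Work on $\mathcal E$ and fix a tree. Call a node \emph{large} if $P(B)\ge k/(2N)$. For small $c_*$, condition~\eqref{eq:range} makes $k/\Lambda$ large, so by~\eqref{eq:count} every $\J$-box with more than $k$ observations is large. Let $B_0,B_1,\ldots$ be the path to $x$. For later use, continue it greedily beyond the leaf for as long as the current node is large. A large $\J$-box has $e(B)\le2e_n$ and $r(B)\ge ch$. Thus $e(B)$ and $e(B)/r(B)$ can be made as small as desired by decreasing $c_*$.

\emph{Coarse steps.} While $r(B_m)>r_0$, the error in~\eqref{eq:gain} is at most $g_0/4$, so the selected split has $\Delta\ge g_0/2$. It therefore cuts a side $j\in\J$ with $L_j\ge l_0$, and all sides remain at least $\lambda l_0$. Each split multiplies the volume by at most $1-\lambda$, so the first index $m_0$ with $r(B_{m_0})\le r_0$ is bounded by a constant. The nodes up to $B_{m_0}$ have probability at least $c$, so none is a leaf when $h$ is small.

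\emph{Fine steps.} Let $B$ be a large $\J$-box containing $x$ with $r=r(B)\le r_0$. All its gains are at most $Cr^2$, so the two lemmas give
\begin{equation}\label{eq:nominal}|\widehat G(B,j,u)/P(B)-g(\sigma)|\le Cr^2\{\omega(r)+e_n/r\}.\end{equation}
By the choice of $r_0$, and for small $c_*$, the left-hand side is also at most $0.006a^2r^2$. Some $I_\nu$ lies in $[1/4,3/4]$, so the longest relevant side has a candidate with $g\ge3a^2r^2/128$. The selected candidate thus has $g\ge a^2r^2/100$. It must cut a relevant side with $L_j\ge c_1r$, for a constant $0<c_1\le1$.

Call a box \emph{regular} if $\min_{j\in\I}L_j\ge\lambda\min(l_0,c_1)\,r(B)$. The coarse nodes and $B_{m_0}$ are regular. A cut with $L_j\ge c_1r$ and $u\in[\lambda,1-\lambda]$ leaves both children regular. Hence the whole path is regular, no irrelevant side changes after step $m_0$, and $P(B_m)\asymp r(B_m)^{p_0}$. The parent of the leaf is large, and the leaf has probability at most $2k/N$ by~\eqref{eq:count}. Its relevant sides are therefore of order $h$.
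\end{proof}

Since volumes decrease geometrically, regularity has a consequence that we use repeatedly:
\begin{equation}\label{eq:steps}\text{for every }r>0,\text{ at most }C\text{ nodes of the path have }r<r(B_m)\le2r.\end{equation}

\section{Centering of the leaves}
In this section the candidates are jittered. We identify boxes and $x$ with their relevant coordinates and write $|B|$ for volume in $\R^\I$. A candidate now means one of the $Mp_0$ candidate cuts in relevant covariates.

\subsection{Near ties}
\begin{lemma}\label{lem:tie}
Let $Z,Z'$ be independent variables in $[0,C]$ with densities at most $C|z-z_0|^{-1/2}$ and $C|z-z_0'|^{-1/2}$, where $z_0,z_0'\in[0,C]$. Then $P(|Z-Z'|\le\epsilon)\le C'\epsilon\log(2+1/\epsilon)$ for every $\epsilon>0$. The same holds for laws of total mass less than one.
\end{lemma}

\begin{proof}
Divide the range into bins of length $\epsilon$. Under the law of $Z$, the $i$th nearest bin to $z_0$ has mass $O\{(\epsilon/i)^{1/2}\}$. The squared masses thus sum to $O\{\epsilon\log(2+1/\epsilon)\}$, and likewise for $Z'$. The event places $Z$ and $Z'$ in equal or adjacent bins, so the Cauchy--Schwarz inequality completes the proof.
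\end{proof}

The hypothesis holds for bounded densities and for $U(1-U)$ when $U$ has a bounded density. Hence, at a regular box with $r(B)\asymp r$ and for $\epsilon\ge c/n$,
\begin{equation}\label{eq:tie}P\{|g(\sigma)-g(\sigma')|\le\epsilon r^2\text{ for two distinct candidates }\sigma,\sigma'\}\le C\Lambda\epsilon.\end{equation}

\subsection{An ideal tree}
Fix $v_*\asymp h^{p_0}$. The \emph{ideal rule} splits a regular box with $|B|>v_*$ at the candidate with the largest nominal gain and leaves smaller boxes unsplit. Its cut has $g\ge3a^2r(B)^2/128$, so it preserves regularity and satisfies~\eqref{eq:steps}. For a regular box $B\ni x$, let $\Phi(B)$ be the expected value of $\cen(\text{leaf})-x$, where the leaf is the one containing $x$ in the ideal tree started at $B$. Let $D(B)$ be the distance from $x$ to the boundary of $B$, and put $w(s)=\min(1,h/s)$.

\begin{lemma}\label{lem:ideal}
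For every regular box $B\ni x$, $\|\Phi(B)\|\le C\Lambda h\,w\{D(B)\}$.
\end{lemma}

\begin{proof}
Ideal leaves have sides at most $\eta=Ch$, so $\|\Phi(B)\|\le\eta$. We may therefore assume that $D=D(B)$ exceeds a large multiple of $h$. All leaves then have volume between $\lambda v_*$ and $v_*$. Define
\[H_B(y,y')=\E\big\{\1(y\text{ and }y'\text{ share a leaf})/\text{volume of that leaf}\big\}.\]
This kernel is symmetric. The ideal rule commutes with translations, so $H_B(x,x-v)=H_B(x-v,x)=H_{B+v}(x,x+v)$. Consequently,
\[\Phi(B)=\int vH_B(x,x+v)\,dv=\frac12\int_{\|v\|\le\eta}v\{H_B(x,x+v)-H_{B+v}(x,x+v)\}\,dv.\]
Suppose that the paths to $x$ started at $B$ and at $B+v$ can be coupled to end in the same leaf except with probability $\pi$. The difference in braces is then at most $\pi/(\lambda v_*)$ in absolute value. It suffices to achieve $\pi\le C\Lambda h/D$ for all $\|v\|\le\eta$.

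We try to make identical cuts in the two paths. As long as this succeeds, corresponding faces either coincide or are original faces, which differ by at most $\eta$. While the boxes differ, the first retains a face of $B$, so its longest side $r$ is at least $D$, and neither path has stopped. Corresponding candidates are uniform on intervals of length of order $r$ whose endpoints differ by at most $\eta$. They can all be made equal except with probability $C\eta/r$. Their nominal gains in the two boxes then differ by at most $C\eta r$. The two paths thus select the same cut unless two nominal gains in the first box are within $C\eta r$, which has probability at most $C\Lambda\eta/r$ by~\eqref{eq:tie}. Once the boxes coincide, we keep them equal. Summing over the steps with $r\ge D$ and using~\eqref{eq:steps} gives $\pi\le C\Lambda h/D$.
\end{proof}

\subsection{Comparison with the greedy tree}
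\begin{proof}[Proof of Theorem~\ref{thm:center}]
Condition on the subsamples, on $\mathcal E$. Let $B_0,B_1,\ldots$ be the continued path from the proof of Theorem~\ref{thm:loc}, and put $r_m=r(B_m)$. Let $\F_m$ be generated by the randomness used at $B_0,\ldots,B_{m-1}$. Given $\F_m$, the candidates at $B_m$ are independent and have densities at most $C/r_m$.

\emph{Step 1: the stopping rule.} Let $\mu\asymp1$ be the integral of $f(x_\I,\cdot)$ over the sides of $B_{m_0}$ in $\J\setminus\I$, with $\mu=f(x_\I)$ if $\J=\I$. Put $v_*=k/(N\mu)$. For $m\ge m_0$,
\[NP(B_m)/k=(|B_m|/v_*)\{1+O(r_m)\},\]
and the last factor lies in $[1/2,2]$. In particular, nodes with $|B_m|>v_*$ are large. Let $\tau$ be the depth of the leaf, and let $\tau'$ be the first $m\ge m_0$ with $|B_m|\le v_*$. Both exceed $m_0$, and $r_\tau\asymp r_{\tau'}\asymp h$.

If $\tau\ne\tau'$, then at $m=\min(\tau,\tau')$ exactly one of $N(B_m)/k$ and $|B_m|/v_*$ exceeds one. By~\eqref{eq:count}, these ratios differ by $O(h+e_n)=O(h)$, so $|B_m|/v_*=1+O(h)$. Given a parent, each of its boundedly many possible child volumes is uniform on an interval of length $\lambda$ times the parent's volume. By~\eqref{eq:steps}, only boundedly many parents have volume of order $v_*$. Hence $P(\tau\ne\tau')\le Ch$, and
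\begin{equation}\label{eq:stop}\|\E\{\cen(B_\tau)-\cen(B_{\tau'})\}\|\le Ch^2.\end{equation}

\emph{Step 2: telescoping.} Define $\Phi$ with this $v_*$, which is known at step $m_0$. For $m_0\le m<\tau'$, let $B'_{m+1}$ be the child containing $x$ that the ideal rule would produce from $B_m$ with the same candidates. Then $\E\{\Phi(B'_{m+1})\mid\F_m\}=\Phi(B_m)$, and $\Phi(B_{\tau'})=\cen(B_{\tau'})-x$. Therefore
\begin{equation}\label{eq:tele}\E\{\cen(B_{\tau'})-x\}=\E\Phi(B_{m_0})+\E\sum_{m_0\le m<\tau'}\{\Phi(B_{m+1})-\Phi(B'_{m+1})\}.\end{equation}
Group the steps into sets $\mathcal S_r=\{m:m_0\le m<\tau',\ r<r_m\le2r\}$, where $r$ runs over the powers of two in $[ch,1]$. By~\eqref{eq:nominal}, the two rules can disagree at $m\in\mathcal S_r$ only if the nominal gains of their choices are within $\epsilon_rr^2$, where
\[\epsilon_r=C(r^{\beta-1}+e_n/r).\]
A child created by the cut $\sigma$ in covariate $j$ has boundary distance at least $\min\{D(B_m),|\sigma-x_j|\}$. By Lemma~\ref{lem:ideal}, the norm of the $m$th summand in~\eqref{eq:tele} is at most
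\begin{equation}\label{eq:summand}C\Lambda h\sum_{\sigma\ne\sigma'}\1\{|g(\sigma)-g(\sigma')|\le\epsilon_rr^2\}\big[w\{D(B_m)\}+w(|\sigma-x_j|)\big],\end{equation}
where the sum is over ordered pairs of candidates and $j$ is the covariate of $\sigma$. We bound the two terms in brackets separately.

\emph{Step 3: old faces near $x$.} Since $\int_0^1w(|s-x_j|)\,ds\le C\Lambda h$, each candidate at step $i$ satisfies $\E\{w(|\sigma-x_j|)\mid\F_i\}\le C\Lambda h/r_i$. Every face of $B_m$ is an earlier candidate or a face of the unit cube, and $x$ is interior. Summing over earlier steps with~\eqref{eq:steps} gives
\begin{equation}\label{eq:old}\E\max_{m:\,r_m>r}w\{D(B_m)\}\le C\Lambda h/r.\end{equation}
Since $r_{m_0}\ge c$, it follows that $\E\|\Phi(B_{m_0})\|\le C\Lambda^2h^2$. Applying~\eqref{eq:tie} conditionally on $\F_m$, and then~\eqref{eq:steps} and~\eqref{eq:old}, gives for each pair
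\begin{equation}\label{eq:a}\E\sum_{m\in\mathcal S_r}\1\{|g(\sigma)-g(\sigma')|\le\epsilon_rr^2\}\,w\{D(B_m)\}\le C\Lambda^2\epsilon_rh/r.\end{equation}

\emph{Step 4: new cuts near $x$.} We claim that also
\begin{equation}\label{eq:b}\E\sum_{m\in\mathcal S_r}\1\{|g(\sigma)-g(\sigma')|\le\epsilon_rr^2\}\,w(|\sigma-x_j|)\le C\Lambda^2\epsilon_rh/r.\end{equation}
Both factors now depend on $\sigma$, so we use the randomness of an earlier cut. Let $\sigma'$ have covariate $j'$ and fraction $U'$, and put $\phi(z)=P\{|z-U'(1-U')|\le C\epsilon_r\}$. For a fixed position $s$, define
\[Z_s(B)=\frac{a_j^2(s-b_j^-)(b_j^+-s)}{a_{j'}^2L_{j'}^2},\qquad F_s(B)=\1\Big(\lambda\le\frac{s-b_j^-}{L_j}\le1-\lambda\Big)\,\phi\{Z_s(B)\}.\]
Integrating over $\sigma$ and $U'$ given $\F_m$ bounds the left-hand side of~\eqref{eq:b} by
\[\frac Cr\int_0^1w(|s-x_j|)\,\E\sum_{m\in\mathcal S_r}F_s(B_m)\,ds.\]
It suffices to show that the inner expectation is at most $C\Lambda\epsilon_r$ for every $s$.

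The function $F_s$ depends only on sides $j$ and $j'$. For $m\in\mathcal S_r$, both sides have been cut because $r_0<1$. Let $i<m$ be the last step that cut either of them. Then $F_s(B_m)=F_s(B_{i+1})$, and regularity gives $r<r_i\le Cr$. By~\eqref{eq:steps},
\[\sum_{m\in\mathcal S_r}F_s(B_m)\le C\sum_{i:\,r<r_i\le Cr}\ \sum_{B''}F_s(B''),\]
where $B''$ ranges over the left and right children of $B_i$ under all its candidates $\sigma''$ in covariates $j$ and $j'$. The number of terms is bounded, so it remains to bound $\E\{F_s(B'')\mid\F_i\}$ for one candidate and one choice of child. We consider $Z_s(B'')$ as a function of $\sigma''$, on the set where the indicator in $F_s$ equals one. On that set $Z_s(B'')\asymp1$.

If $j\ne j'$, the cut changes exactly one of $s-b_j^-$, $b_j^+-s$, and $L_{j'}$. Hence $Z_s(B'')$ is monotone in $\sigma''$ with derivative at least $c/r$ in absolute value, and it has a bounded density. If $j=j'$, then $Z_s(B'')=u(1-u)$ with $u=(s-b_j^-)/L_j$. The derivatives of $u$ in $b_j^-$ and $b_j^+$ are $-(1-u)/L_j$ and $-u/L_j$. Both are at most $-c/r$, so $u$ has a bounded density. In either case, Lemma~\ref{lem:tie} gives $\E\{F_s(B'')\mid\F_i\}\le C\Lambda\epsilon_r$. This proves~\eqref{eq:b}.

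\emph{Step 5: summation.} By~\eqref{eq:summand}, \eqref{eq:a}, and~\eqref{eq:b}, the last term in~\eqref{eq:tele} has norm at most
\[C\Lambda^3h^2\sum_r\frac{\epsilon_r}r\le C\Lambda^3h^2\sum_r(r^{\beta-2}+e_nr^{-2})\le C\Lambda^3(\Lambda h^\beta+e_n).\]
This dominates both~\eqref{eq:stop} and the bound on $\E\|\Phi(B_{m_0})\|$.
\end{proof}

\section{Convergence rates}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Condition on the trees and the estimation covariates. Put $\theta=\theta(x)$, $v_i=X_{i,\I}-x_\I$, and $s^2=\sum_i\alpha_i(x)^2\ge1/n$. Apply Hoeffding's inequality on an $n^{-1}$-net of $K_\theta$ and use Assumption~\ref{ass:loss}. With probability at least $1-n^{-2}$, every $z$ satisfies
\[\sum_i\alpha_i\{\psi_z(O_i)-\psi_\theta(O_i)\}\ge\sum_i\alpha_i[\ell_z\{\theta(X_i)\}-\ell_\theta\{\theta(X_i)\}]-(Cs\Lambda^{1/2}+\rho)d_z-C\Lambda/n.\]
The first sum on the right is at least $d_z^2/2-Cb\,d_z$. By the triangle inequality and~\eqref{eq:md}, this holds with $b=\sum_i\alpha_i\|v_i\|$. Under~\eqref{eq:minorant}, it also holds with $b=\|\sum_i\alpha_iv_i\|+\sum_i\alpha_i\|v_i\|^\beta$. The left-hand side is nonpositive at $z=\widehat\theta(x)$, so for either choice of $b$,
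\begin{equation}\label{eq:basic}d\{\widehat\theta(x),\theta\}\le C(b+s\Lambda^{1/2}+\rho).\end{equation}

On $\mathcal E$, each leaf $B_t(x)$ has probability of order $k/N$. With probability at least $1-n^{-2}$, all of them contain at least $ck$ estimation observations. Then $s^2\le C/k$, and $\|v_i\|\le Ch$ whenever $\alpha_i>0$. The first choice of $b$ and~\eqref{eq:range} prove part~1.

For part~2, $\sum_i\alpha_iv_i$ is the average over trees of the leaf averages of $v_i$. By Hoeffding's inequality, each leaf average is within $Ch(\Lambda/k)^{1/2}$ of $\E\{X_\I-x_\I\mid X\in B_t(x)\}$. Since $f$ is Lipschitz and positive, this conditional mean equals $\cen\{B_t(x)\}-x_\I+O(h^2)$. The trees are independent given the subsamples, so the average of their centers is within $Ch(\Lambda/T)^{1/2}$ of its conditional expectation. These bounds hold together with probability at least $1-Cn^{-2}$. Theorem~\ref{thm:center} now gives
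\[b\le C\{\Lambda^4h^\beta+\Lambda^3e_n+h(\Lambda/T)^{1/2}\}\]
for the second choice of $b$, and~\eqref{eq:basic} yields~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Let $k_*\asymp n^{2\beta/(2\beta+p_0)}$ be a power of two. Let $k_1$ be the smallest power of two with $e_n\le c_*h$, and let $h_1$ be the corresponding $h$. For large $n$, we have $k_1\le k_*$, and minimality gives $h_1\le C(\Lambda/k_1)^{1/2}$.

For $k_1\le k\le k_*$, the bound~\eqref{eq:main} is at most $C\Lambda^4s_k$. For $k<k_1$, each tree refines a tree with parameter $k_1$, whose leaf at $x$ has relevant sides at most $Ch_1$ and contains estimation observations. Then~\eqref{eq:basic} bounds the error by $C\Lambda^{1/2}s_k$. By a union bound, $\theta(x)\in\mathcal C_k$ for all $k\le k_*$ with probability tending to one. On this event, $\widetilde\theta(x)$ and $\theta(x)$ both lie in $\mathcal C_{k_*}$, whose radius is at most $C\Lambda^5k_*^{-1/2}$.
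\end{proof}

\section{Verification of the conditions and counterexamples}
\subsection{Smooth, monotone, and additive effects}\label{app:verify}
\begin{proof}[Proof of Proposition~\ref{prop:generic}]
On a neighborhood of these balls, squared distance is smooth and every $\Log_z$ is a smooth chart. A Taylor expansion in normal coordinates at $\theta(x)$ gives~\eqref{eq:md} with $\omega(r)=Cr^{\beta-1}$, where $|v|_x$ is the length of the derivative of $\theta$ in direction $v$. The function $v\mapsto\ell_z(v)-\ell_{\theta(x)}(v)$ equals $d_z^2/2$ at $\theta(x)$, and its first two derivatives are $O(d_z)$. A second Taylor expansion gives~\eqref{eq:minorant}.

The condition that all $a_j$ are positive is open and dense. Fix $\theta_1$ satisfying it. In a neighborhood of $\theta_1$, the constant $r_0$ in the proof of Theorem~\ref{thm:loc} can be chosen uniformly. Lemma~\ref{lem:local}, which extends to degenerate boxes by continuity, then gives a positive gain whenever $0<r(B)\le r_0$. On the compact family of boxes with $r(B)\ge r_0$, positivity of $\max_{j,u}\Delta(B,j,u)$ is an open condition on $\theta$. It remains to obtain it by an arbitrarily small perturbation of $\theta_1$.

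Use one chart to identify effects and tangent vectors with elements of $\R^q$. Fix $j\in\I$ and a box with $L_j\ge r_0$. Divide the range of $\zeta_j$ into $H=2|\J|+2$ equal intervals, giving slabs $S_1,\ldots,S_H$, and define
\[\Psi(\theta,B,z)=\Big(\int_{S_i}\Log_z\{\theta(y)\}f(y)\,d\zeta\Big)_{i\le H}\in\R^{qH}.\]
If all gains in covariate $j$ vanish, the node mean $z$ minimizes the risk on every union $S_1\cup\cdots\cup S_i$. This mean is interior, because at a boundary point every $\Log_z\{\theta(y)\}$ points strictly inward. The gradients of these risks therefore vanish at $z$, so $\Psi(\theta,B,z)=0$.

The derivative of $\Psi$ in $\theta$ is surjective on continuous perturbations. Indeed, the derivative of $\Log_z$ is invertible, and a perturbation can be supported in a single slab. By polynomial approximation and compactness, there is a finite-dimensional space of polynomial maps $\xi$ on which the derivative is surjective at $(\theta_1+\xi,B,z)$ for all small $\xi$, all $j$, and all $B,z$ under consideration. After extending $f$ and $\theta_1$ slightly beyond the cube, $\Psi$ is continuously differentiable in $(\xi,B,z)$. Its zeros thus lie in a submanifold of codimension $qH$. This exceeds the dimension $2|\J|+q$ of $(B,z)$, so their projection on the space of $\xi$ has measure zero. Almost every small $\xi$ therefore gives Assumption~\ref{ass:blind}.
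\end{proof}

We next verify the other cases in Section~\ref{sec:reg}. Let $\theta$ be real, let the covariates be independent, and let $B\ni x$ have $L_j>0$ for some $j\in\I$. Since $a_j>0$, the effect is nonconstant on the segment through $x$ in direction $j$ within $B$. If $\theta$ is additive, its conditional mean given $X_j$ in $B$ is therefore nonconstant, and some split has positive gain. If $\theta$ is monotone in each covariate, that conditional mean is monotone and, by continuity, nonconstant. Every $u\in(0,1)$ then has positive gain, so the compactness argument for Theorem~\ref{thm:loc} works for every $M\ge1$.

Now let $\theta$ be a $C^\beta$ map into a subset of a Hadamard space that is isometric to a convex Euclidean set. Condition~\eqref{eq:md} follows from Taylor's formula. On that subset, $v\mapsto\ell_z(v)-\ell_{\theta(x)}(v)$ is convex, because $\ell_z$ is $1$-strongly convex. It is also $d_z$-Lipschitz by the quadruple inequality. It thus has a subgradient of length at most $d_z$ at $\theta(x)$, and expanding $\theta$ gives~\eqref{eq:minorant}.

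\subsection{Candidates that include the center}
\begin{proof}[Proof of Proposition~\ref{prop:median}]
Here $\J=\I$, $\rho=0$, and $\Delta=g$ with $a_j=1$ for $j\in\I$. Work on $\mathcal E$, and put $r_*=(\Lambda/N)^{1/(2+p_0)}$. Consider an $\I$-box whose relevant sides are within a factor three of $r=r(B)\ge Cr_*$. Since $p_0\ge2$, we have $e(B)\le Cr_*^2/r$, so the error in~\eqref{eq:gain} is at most $Cr_*^2$. By~\eqref{eq:count}, a sample median has $|u-1/2|\le Ce(B)$. The selected split is therefore relevant and satisfies
\[L_j^2/4-L_j^2(u-1/2)^2=L_j^2u(1-u)\ge r^2/4-Cr_*^2.\]
It cuts a nearly longest side within $Cr_*$ of its midpoint.

Put $\delta=C\Lambda r_*$, and let $i_*$ be the largest integer with $2^{-i_*}\ge1000\delta$. Each cut adds at most $Cr_*$ to the deviation of an endpoint from a dyadic endpoint. By induction, up to depth $i_*p_0$ all endpoints are within $\delta$ of the corresponding dyadic endpoints, and each split cuts a side that has been cut least often. Thus, for $i\le i_*$, every node of depth $ip_0$ is within $\delta$ of a dyadic cube of side $2^{-i}$.

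Let $i$ be the largest integer in $[0,i_*]$ with $2^{-i}\ge2h$, or zero if there is none. By~\eqref{eq:count}, every leaf has depth at least $ip_0$.

If $i>i_*-3$, then with probability at least $1/2$ the weights at $x$ are supported on at most $Cn\delta^{p_0}$ observations. The conditional variance $\sum_l\alpha_l(x)^2$ is then at least $c/(n\delta^{p_0})\ge c\Lambda^{-p_0-1}n^{-2/(2+p_0)}$.

If $i\le i_*-3$, then $2^{-i-3}<h/2$, so every leaf has depth at most $(i+3)p_0$. Suppose that each relevant coordinate of $x$ exceeds a multiple of $2^{-i}$ by an amount in $[2^{-i-6},2^{-i-5}]$. Such points have measure at least $c$ in the domain of integration. In every tree, each relevant coordinate of the leaf center exceeds that of $x$ by at least $2^{-i-4}-2^{-i-5}-\delta\ge2^{-i-6}$. A given leaf is empty with probability at most $\exp(-cn\delta^{p_0})$, which is negligible. The bias given the trees is therefore at least $c2^{-i}\ge cr_*$, and its square is at least $cn^{-2/(2+p_0)}$.
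\end{proof}

\subsection{Sticky node means}
\begin{proof}[Proof of Proposition~\ref{prop:sticky}]
For each segment, its folding map equals the distance from $o$ on that segment and minus this distance on the other two. These maps are $1$-Lipschitz. A law has Fr\'echet mean $o$ when all three have negative expectation (Hotz et al., 2013). If a box leaves $X_1$ or $X_2$ unrestricted, then $X_1+X_2$ is uniform modulo one on that box. The three expectations equal $-1/6$ under $\theta_0$, and they are at most $-1/8$ under $\theta$.

For each tree, use its candidates and tie-breaking variables to construct a blind path to $x$. This path selects a uniformly random candidate at every node and continues while the volume is at least $k/(2N)$. It is independent of the data and has at most $C\log n$ steps. It avoids covariates $1$ and $2$ with probability at least $1-C(\log n)/p$; call it good in that case.

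The nodes of a good path and the candidate children of its split nodes leave $X_1$ or $X_2$ unrestricted. They have volume at least $c\min(1,k/N)$, and we may assume $k\le N$, since larger values give the same trees. Bernstein's inequality and a union bound show that, with probability tending to one, all their empirical folded means are at most $-1/16$ in both samples, and the last node of each good path has at most $k$ subsample observations. All empirical node means along a good path then equal $o$, so every estimated gain is zero. The greedy path follows the blind path until it stops.

By Markov's inequality, the fraction of trees whose path is not good tends to zero in probability. The three folded means under the forest weights are therefore negative with probability tending to one, and then $\widehat\theta(x)=o$.
\end{proof}

\end{document}
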